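# Computable Inference for Monadic Probabilistic Logic Programs, and a Classification by Arities and Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution semantics underlies PRISM, ProbLog, Independent Choice Logic and Logic Programs with Annotated Disjunctions (LPADs). With function symbols, a query can have infinitely many explanations, and its probability need not be computable. Inference methods therefore ask for finiteness conditions, such as bounded term-size, or for explanations that obey a finite system of polynomial equations.

We show that no such condition is needed for *monadic* LPADs, whose predicates and function symbols have arity at most one. For every monadic LPAD with rational annotations, the probabilities that a ground query is true, false or undefined in the well-founded model can be computed to any given precision. Recursion, negation and the number of variables in a clause are unrestricted. The result cannot be strengthened to exact inference: these probabilities can be transcendental, and it is undecidable whether they are zero.

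We then classify all classes of LPADs given by bounds on the arity of predicates, the arity of function symbols and the number of variables per clause. Depending on the bounds, query probabilities are rational, algebraic, computable but possibly transcendental, or possibly noncomputable. The results concern computability, and we give no bound on running time.

## 1 Introduction

Many probabilistic models have no fixed size. A Markov chain can run for any number of steps, a grammar can generate derivations of any depth, and a population can grow forever. Languages that follow the distribution semantics (Sato 1995; Poole 1997; Vennekens et al. 2004; De Raedt et al. 2007) describe such models by means of function symbols. A program then makes infinitely many random choices, and two questions arise: whether a query has a probability, and whether that probability can be computed.

Riguzzi and Swift (2013) approached both questions through finiteness. They proposed *bounded term-size* programs as a class in which queries have finite covering sets of finite explanations, and gave the algorithm PITA for collecting those explanations. The condition is undecidable, and it excludes simple models such as a coin tossed until it shows heads. Riguzzi (2016) later removed the finiteness requirement from the definition of the semantics.

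Less is known about the second question. Gorlin et al. (2012) and Sato and Meyer (2014) handle certain definite programs with infinitely many explanations by solving polynomial equations. In these programs the random choices are attached to single steps of a process. An LPAD clause with several variables is different: it makes an independent choice for every *tuple* of terms, so every term can interact with every other. Even with unary symbols only, the ground program is then far from a tree.

In this paper we prove that inference is nevertheless computable for all monadic LPADs. The programs need not be stratified or sound, and their models may be infinite. This is the main case in the following classification, where $a$ bounds the arity of predicates, $f$ the arity of function symbols, and $v$ the number of variables in a clause.

| Bounds | Query probabilities | Inference |
|---|---|---|
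| $\min(a,f,v)=0$ | rational | exact |
| $a,f\ge1$, $v=1$ | algebraic, possibly irrational | exact |
| $a=f=1$, $v\ge2$ | computable, possibly transcendental | to any precision; zero test undecidable if $v\ge5$ |
| all other cases | possibly noncomputable | impossible in general |

The first row is immediate and the last follows from standard machine simulations. The second combines a decomposition of one-variable terms with a theorem of Niwiński, Parys and Skrzypczak (2023) on random trees. The third requires a new argument. Its central step is a procedure that certifies, with a computable error, that a predicate is true of infinitely many terms, even when each new term is derived with the help of all the earlier ones.

Section 2 recalls the semantics and Section 3 states the results. Section 4 puts programs into a normal form. Section 5 represents infinite sets of explanations by formulas on trees, and Section 6 presents the inference procedure. Section 7 discusses related work and Section 8 concludes. The proofs are in the appendices.

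## 2 The Distribution Semantics with Infinitely Many Explanations

An *LPAD* is a finite list of clauses
$$H_1:\alpha_1\vee\dots\vee H_k:\alpha_k\leftarrow L_1,\dots,L_m,$$
where the $H_j$ are atoms, the $L_i$ are literals, and the $\alpha_j$ are positive rationals with sum at most 1. Any remaining probability goes to an extra head *null*. A clause with a single head annotated by 1 is a *rule*. Repeated clauses count separately. The language is finite and contains a constant $0$, and $U$ is its Herbrand universe.

An *instance* $e$ is a clause together with a grounding substitution for its variables. Each instance has a *choice* $\xi_e$, equal to $j$ with probability $\alpha_j$. The choices are independent, and $P$ is the completion of their product measure. The choices determine a *world*, the ground normal program that keeps the chosen head of each instance. We abbreviate "almost surely" to a.s.

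A *finite composite choice* prescribes finitely many $\xi_e$. For a finite set $\mathcal K$ of these, $\omega_{\mathcal K}$ is the set of worlds that agree with some member of $\mathcal K$. Its probability is rational and can be computed, for instance with a decision diagram.

For operators on sets of ground atoms we write $(\Phi\cup\Psi)(I)=\Phi(I)\cup\Psi(I)$. A set $I$ is *closed* under $\Phi$ if $\Phi(I)\subseteq I$. For monotone $\Phi$, $\mathrm{lfp}(\Phi)$ is the least closed set.

We use the alternating fixpoint form of the well-founded semantics (Van Gelder 1993). In a given world, let $\Gamma(J)$ be the least model obtained by reading $\neg A$ as $A\notin J$. The operator $\Gamma$ is antimonotone. The true atoms are $Tr=\mathrm{lfp}(\Gamma^2)$, and $Tr\subseteq\Gamma(Tr)$. The atoms outside $\Gamma(Tr)$ are false, and the rest are undefined. We write $P(A)$ for $P(A\in Tr)$.

## 3 Monadic LPADs

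**Definition 1.** An LPAD is *monadic* if all its predicates and function symbols have arity at most one.

Additional arguments that range over finite sorts can be removed by grounding. The class thus covers lists over a finite alphabet, states indexed by time, and nonterminals indexed by their position in a derivation tree.

**Example 1.** Consider the program
$$p(X):1/2.\qquad p(X):1/2\leftarrow p(l(X)),\,p(r(X)).$$
The query $p(0)$ has infinitely many minimal explanations. Its probability $x$ satisfies $x=\frac12+\frac14x^2$, so $x=2-\sqrt2$.

**Example 2.** In the following program, each member $Y$ of a population has an independent chance of helping the member $X$ to produce a successor.
$$m(0).\qquad m(s(X)):1/2\leftarrow m(X),\,m(Y).\qquad stop\leftarrow m(X),\,\neg m(s(X)).$$
When there are $k$ members, the newest has $k$ chances. Hence
$$P(stop)=1-\prod_{k\ge1}(1-2^{-k})=0.7112\ldots$$
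If $Y$ is restricted to any fixed finite set of terms, $stop$ has probability 1. The probabilities of these restricted programs therefore do not converge to the right value.

### 3.1 Computability of Inference

**Theorem 1.** *There is an algorithm that takes a monadic LPAD, a ground atom $A$ and a rational $\varepsilon>0$, and returns a finite set $\mathcal K$ of finite composite choices such that*
$$P\big(\omega_{\mathcal K}\mathbin{\triangle}\{A\text{ is true}\}\big)\le\varepsilon .$$
*In particular, $P(A)$ exists and can be computed to any precision. The same holds for "$A$ is false", for "$A$ is undefined", and for every property of the well-founded model given in monadic second-order logic.*

The last part covers, for example, the probability that the well-founded model is total and the probability that it has finitely many true atoms.

### 3.2 Comparison with Other Classes of Programs

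For $a,f,v\in\mathbb N\cup\{\infty\}$, let $\mathcal L(a,f,v)$ consist of the LPADs with predicates of arity at most $a$, function symbols of arity at most $f$, and at most $v$ variables per clause.

**Theorem 2.** *For ground atomic queries to programs in $\mathcal L(a,f,v)$, the following hold.*

1. *If $\min(a,f,v)=0$, the probabilities are rational and can be computed exactly.*
2. *If $a,f\ge1$ and $v=1$, they are algebraic and can be computed exactly. Some are irrational.*
3. *If $a=f=1$ and $v\ge2$, they can be computed to any precision. Some are transcendental. If $v\ge5$, it is undecidable whether $P(A)=0$, even for stratified programs.*
4. *In all other cases, some query to a program without negation has a noncomputable probability.*

## 4 Program Transformation

In Sections 4–6 and Appendices B and C the program is monadic. We assume that $U$ is infinite, since otherwise the grounding is finite.

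We first replace each nullary atom $q$ by $q(0)$. Next we replace each clause that is not a rule, with variables $X_1,\dots,X_{n_C}$, by a *choice clause*
$$C=\quad h_1(X_{i_1}):\alpha_1\vee\dots\vee h_k(X_{i_k}):\alpha_k\leftarrow b_1(X_1),\dots,b_{n_C}(X_{n_C})$$
and some rules. The predicates $h_j$ and $b_i$ are new, and the heads include one for *null* if necessary.

- Each literal of the original body has at most one variable. The rule for $b_i(X_i)$ collects the literals that contain $X_i$. Ground literals go to the rule for $b_1$.
- For each head $H_j$ other than *null* we add $H_j\leftarrow h_j(X_{i_j})$, where $X_{i_j}$ is the variable of $H_j$. For ground heads and *null* we take $i_j=1$.
- For a clause without variables we take $n_C=1$, and define $b_1$ by a rule with head $b_1(0)$.

The new predicates never occur negated. The transformation therefore preserves $\Gamma$, and hence the well-founded model, on the original atoms.

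We call the $b_i$ *guards* and write $\mathcal G$ for the set of all guards. Head $j$ is *at position* $i_j$. Let $n$ be the largest $n_C$. For a set $I$ of atoms, put $I(b)=\{u:b(u)\in I\}$. From now on "instance" means an instance $e=(C;u_1,\dots,u_{n_C})$ of a choice clause. Its body is $body(e)=\{b_i(u_i)\}_i$, and its $j$-th head is $h_j(u_{i_j})$.

The letters $K$, $L$ and $L'$ denote finite subsets of $U$ that contain $0$.

**Definition 2.** An instance is *$K$-local* if at most one distinct term outside $K$ occurs among $u_1,\dots,u_{n_C}$. Otherwise it is *$K$-wide*. The $\sigma$-algebra generated by the choices of $K$-local instances is $\mathcal F_K$.

We use four monotone operators.

- $R_J(I)$ contains the heads of the ground rules whose positive body atoms are in $I$ and whose negated atoms are outside $J$.
- $W(I)$ contains the chosen heads of the instances $e$ with $body(e)\subseteq I$.
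- $W_K(I)$ is defined like $W(I)$, using only $K$-local instances.
- For $B\subseteq\mathcal G$, $Sat_{K,B}(I)$ contains the $j$-th head of $e$ whenever $e$ is $K$-wide, $body(e)\subseteq I$, and some position other than $i_j$ has its guard in $B$. This operator ignores the choices.

Thus $\Gamma(J)=\mathrm{lfp}(R_J\cup W)$. Note that $Sat_{K,\mathcal G}$ derives all heads of all $K$-wide instances whose body holds.

## 5 Representing Infinite Sets of Explanations by Tree Formulas

The universe $U$ is a finite union of complete trees, in which the children of $u$ are the terms $g(u)$. For $u\notin K$, the $K$-local instances containing $u$ arise by substituting $u$ into finitely many patterns. Their choices form a label of $u$ from a finite alphabet, and these labels are independent and identically distributed. Only finitely many other instances are $K$-local.

Monadic second-order logic (MSO) quantifies over terms and sets of terms. We represent a set of atoms by one set of terms per predicate.

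**Definition 3.** An event, a random set of atoms, or an operator on sets of atoms is *$K$-definable* if it is given by an MSO formula over $U$, its constants and function symbols, and the $K$-local choices. It is *definable* if it is $K$-definable for some $K$.

Whatever is $K$-definable is $L$-definable for $L\supseteq K$. Definability is effectively preserved by Boolean operations, composition, definition by cases and least fixed points. The operators $W_K$ and $Sat_{K,B}$, and the map $(J,I)\mapsto R_J(I)$, are $K$-definable. Every $\omega_{\mathcal K}$ is definable. MSO-definable sets of trees are universally measurable (Gogacz et al. 2017), so applying a definable operator to a measurable random set gives a measurable random set.

A function is *semialgebraic* if it is first-order definable in $(\mathbb R,+,\times,<)$. The theory of this structure has effective quantifier elimination (Tarski 1951).

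**Lemma 1.** *Let the nodes of the infinite binary tree be labelled independently, according to a distribution $p$ on a finite alphabet. The probability of an MSO sentence $\varphi$ is a semialgebraic function of $p$, and a formula defining this function can be computed from $\varphi$.*

For fixed rational $p$, this is the theorem of Niwiński et al. (2023). We need the dependence on $p$, so Appendix A gives a short proof.

Since $U$ can be identified with a regular subset of the binary tree, the probability of a definable event is an algebraic number that we can compute exactly. The operator $W$, however, is not definable in general, and we need a weaker notion.

**Definition 4.** A random set $M$ of atoms is *approximable* if, for each rational $\varepsilon>0$, one can compute a definable set $M'$ with $P(M\ne M')\le\varepsilon$.

All constructions below are uniform in the program and in the formulas given as input.

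## 6 The Inference Procedure

Let $\Phi$ be a $K$-definable operator that is monotone in every world, and put
$$M=\mathrm{lfp}(\Phi\cup W),\qquad M_L=\mathrm{lfp}(\Phi\cup W_L)\quad(L\supseteq K).$$
The sets $M_L$ are definable, increase with $L$, and are contained in $M$. Our first goal is to approximate $M$.

### 6.1 Infinite Guards

A bottom-up evaluation consults the choice of a wide instance only after deriving its body. The next definition isolates this property.

**Definition 5.** A *$K$-exploration* is an increasing sequence $(I_\alpha)_{\alpha\le\lambda}$ of measurable random sets, indexed by a countable ordinal, with two properties.

1. Its *result* $I_\lambda$ is a.s. closed under $W$.
2. Let $e$ be $K$-wide with $body(e)\subseteq I_\lambda$, and let $t(e)$ be the least $\alpha$ with $body(e)\subseteq I_\alpha$. Changing $\xi_e$ alone does not change any $I_\alpha$ with $\alpha\le t(e)$.

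The set $M$ is a.s. the result of a $K$-exploration. To see this, start from $\emptyset$, put $I_{\alpha+1}=I_\alpha\cup\Phi(I_\alpha)\cup W(I_\alpha)$, and take unions at limits. For each atom $A$, the number $P(A\in I_\alpha)$ is nondecreasing in $\alpha<\omega_1$, so it is eventually constant. There are countably many atoms, so $I_\lambda=M$ a.s. for some countable $\lambda$. In particular $M$ is measurable.

A $K$-exploration is also an $L$-exploration for every $L\supseteq K$.

**Lemma 2.** *Let $I$ be the result of a $K$-exploration, and put $r_N=n(N+|K|+n)$. On an extension of the probability space there are random variables $\zeta(C,i,u,r)$, for each choice clause $C$, position $i$, term $u$ and integer $r\ge1$. They are independent of each other and of $\mathcal F_K$, each is distributed like a choice of $C$, and a.s. the following hold.*

*(a) Let $e$ be a $K$-wide instance of $C$ with $body(e)\subseteq I$ and with $u$ at position $i$. Suppose that $|I(b_k)|\ge r_N$ for some position $k\ne i$. Then $h_j(u)\in I$ for every head $j$ at position $i$ that occurs among $\zeta(C,i,u,1),\dots,\zeta(C,i,u,N)$.*

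*(b) $I$ is closed under $Sat_{K,B}$, where $B=\{b\in\mathcal G: I(b)\text{ is infinite}\}$.*

By part (b), the choices of wide instances cease to matter once the relevant guards are known to be infinite. Example 2 shows why this knowledge is hard to obtain. There the population is infinite with positive probability, although it is a.s. finite when only $L$-local instances are used.

Let $G_\infty$ be the random set of guards $b$ with $\sup_L|M_L(b)|=\infty$.

**Lemma 3 (Certificates of Growth).** *For every nonempty $G\subseteq\mathcal G$, one can enumerate pairs $(E,\varepsilon)$, with $E$ a definable event and $\varepsilon$ a positive rational, such that:*

*(a) every pair satisfies $P(E\text{ and }M(b)\text{ is finite for some }b\in G)\le\varepsilon$;*

*(b) for every $\gamma>0$, some pair satisfies $\varepsilon<\gamma$ and $P(G_\infty=G\text{ and not }E)<\gamma$.*

The idea is as follows. Once the guards in $G$ contain about $N$ terms, a given term misses one of the heads available to it with a probability $\delta$ that is exponentially small in $N$. We compare $M$ with a definable model in which such failures are independent. By Lemma 1, the probabilities in this model are semialgebraic in $\delta$. So if its guards grow without bound as $\delta\to0$, they grow at least like a power of $1/\delta$, with high probability. This is far more than $N$, and so the real evaluation is very unlikely to stop at any large finite size.

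**Theorem 3.** *For every monotone definable operator $\Phi$, the set $\mathrm{lfp}(\Phi\cup W)$ is approximable.*

### 6.2 Negation

The alternating fixpoint can take transfinitely many steps, so we cannot apply Theorem 3 once per step. Instead we replace the inner application of $\Gamma$ by a definable overestimate:
$$\Gamma_K(J)=\mathrm{lfp}(R_J\cup W_K\cup Sat_{K,\mathcal G}),\qquad \Phi_K(I)=R_{\Gamma_K(I)}(I),\qquad Tr_K=\mathrm{lfp}(\Phi_K\cup W).$$
The operator $\Phi_K$ is monotone and $K$-definable.

**Lemma 4.** *If $\Gamma(Tr_K)=\Gamma_K(Tr_K)$ in a world, then $Tr_K=Tr$ in that world. Almost surely, this equality holds for all sufficiently large $K$.*

The algorithm of Theorem 1 enlarges $K$ until Theorem 3 shows that the equality in Lemma 4 has probability close to 1. It then uses the approximations of $Tr_K$ and $\Gamma(Tr_K)$ as the well-founded model.

## 7 Related Work

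Bounded term-size conditions (Riguzzi and Swift 2013; 2014) allow symbols of any arity but restrict the models. Monadicity restricts the symbols but allows any model, so the two kinds of condition are incomparable. Without probabilities, monadic programs are decidable by the theorem of Rabin (1969), and they are close to the programs studied by Chomicki and Imieliński (1993).

The closest inference methods are those of Gorlin et al. (2012) and Sato and Meyer (2014). The former treat definite programs that are temporally well formed, and the latter assume exclusiveness and independence of explanations. Both obtain polynomial systems like those for recursive Markov chains (Etessami and Yannakakis 2009). With rational coefficients, the least solutions of such systems are algebraic. So are the probabilities given by the theorem of Niwiński et al. (2023). None of these methods can therefore produce the value in Example 2.

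Several ingredients of our proofs come from elsewhere. Treating a finite set of terms exactly and the others generically resembles the use of "kings" for two-variable logic (Grädel et al. 1997). Lemma 2(b) is an adaptive form of the extension property of random structures (Fagin 1976). The variables $\zeta$ are stacks in the sense of Diaconis and Fulton (1991). The processes in Appendix A are recursive tree processes (Aldous and Bandyopadhyay 2005), which Johnson et al. (2020) studied for tree automata. The decomposition of one-variable terms in Appendix D is due to Seidl and Verma (2008).

## 8 Conclusion and Future Work

We have shown that query probabilities can be computed to any precision for all monadic LPADs under the well-founded semantics. We have also determined which bounds on arities and variables guarantee computable inference.

The algorithm relies on searches whose termination is proved without a rate. We have no complexity bound and have not implemented it. We also leave open whether the zero test is decidable for monadic programs with two, three or four variables per clause. A further question is whether Theorem 1 survives the addition of binary probabilistic facts shared between clauses. In that setting a choice can be consulted several times, and the proof of Lemma 2 does not apply.

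## Appendix A Proof of the Lemma on Tree Formulas (Section 5)

We use the translation of MSO into parity automata and then into nested fixed points (Rabin 1969; Arnold and Niwiński 2001; see Proposition 4.2 in the extended version of Niwiński et al. 2023). It has the following form.

From $\varphi$ one computes a finite set $Q$, an element $q_0\in Q$, an integer $d$, and a monotone map $F_0(x_1,\dots,x_d)$. The arguments and the value of $F_0$ are functions from nodes to $2^Q$. The value at a node $w$ is a fixed function of the letter at $w$ and of the values of the $x_i$ at its children $w0$ and $w1$. For $k\ge1$, $F_k(x_{k+1},\dots,x_d)$ is the least or the greatest fixed point of $x_k\mapsto F_{k-1}(x_k,\dots,x_d)$, according to the parity of $k$. A tree satisfies $\varphi$ iff $q_0\in F_d(\mathrm{root})$.

By induction on $k$, the value $F_k(w)$ is a fixed function of the subtree at $w$, labelled with letters and with $x_{k+1},\dots,x_d$. This function is MSO-definable, hence universally measurable. Also by induction,
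$$F_k=F_0(F_k,\dots,F_k,x_{k+1},\dots,x_d).\tag{1}$$

**Proof of Lemma 1.** A *branching process* $p$ on a finite set $\Theta$ of types gives, for each type $\theta$, a distribution $p_\theta$ on the pair of types of its children. We prove the following claim by induction on $k$.

*Let each type in $\Theta$ determine a letter and values of $x_{k+1},\dots,x_d$. Let $\pi^*_\theta$ be the law of $F_k(\mathrm{root})$ when the root has type $\theta$. Then $\pi^*$ is an effectively semialgebraic function of $p$.*

The case $k=d$ implies the lemma, because independent labels form a branching process with a random root type. For $k=0$ the function is polynomial.

Let $k\ge1$, and suppose that $F_k$ is a least fixed point. By (1) there is a function $g$ with
$$F_k(w)=g\big(\theta_w,\theta_{w0},F_k(w0),\theta_{w1},F_k(w1)\big).$$
Call a family $\pi=(\pi_\theta)$ of distributions on $2^Q$ *consistent* if, for all $\theta$ and $S$,
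$$\pi_\theta(S)=\sum_{g(\theta,\theta_0,S_0,\theta_1,S_1)=S}p_\theta(\theta_0,\theta_1)\,\pi_{\theta_0}(S_0)\,\pi_{\theta_1}(S_1).\tag{2}$$
The family $\pi^*$ is consistent.

A consistent $\pi$ defines a branching process $p^\pi$ on $\Theta\times2^Q$. The children of $(\theta,S)$ are $(\theta_0,S_0)$ and $(\theta_1,S_1)$ with probability equal to the corresponding summand of (2), divided by $\pi_\theta(S)$. A type with $\pi_\theta(S)=0$ produces two copies of itself.

Start $p^\pi$ from $(\theta,S)$, with $S$ drawn from $\pi_\theta$. By induction on $\ell$, using (2), the levels up to $\ell$ have the following law: run $p$ from $\theta$, draw the second component of each node $w$ on level $\ell$ independently from $\pi_{\theta_w}$, and compute the other second components by $g$. In particular, the first components form the process $p$.

Use the second components as $x_k$. Call a consistent $\pi$ *admissible* if, whenever $\pi_\theta(S)>0$, the process $p^\pi$ started from $(\theta,S)$ satisfies $F_{k-1}(\mathrm{root})\subseteq S$ a.s. By the induction hypothesis for $\Theta\times2^Q$, admissibility is an effectively semialgebraic condition on $(p,\pi)$.

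If $\pi$ is admissible, then a.s. $F_{k-1}(x_k,\dots,x_d)\subseteq x_k$ at every node. Since $F_k$ is the least fixed point, $F_k\subseteq x_k$ a.s. Hence, for each $\theta$,
$$\sum_S|S|\,\pi^*_\theta(S)\le\sum_S|S|\,\pi_\theta(S),$$
with equality only if $\pi_\theta=\pi^*_\theta$.

The family $\pi^*$ is itself admissible. Indeed, by the description of the levels, $p^{\pi^*}$ has the law of $p$ decorated with $x_k=F_k$, and this is a fixed point. So $\pi^*$ is the unique admissible family that minimizes $\sum_{\theta,S}|S|\pi_\theta(S)$. This is a first-order definition of $\pi^*$ from $p$.

For a greatest fixed point, reverse the inclusions and maximize. ∎

## Appendix B Proof of the Lemmas on Infinite Guards (Section 6.1)

**Proof of Lemma 2.** Fix enumerations of the terms and of the instances. Well-order each set $I(b)$ by stage of entry, breaking ties by the enumeration. Give its first, second, … terms the *ranks* $1,2,\dots$, and give rank 0 to terms with infinitely many predecessors.

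For an instance $e$ of $C$ with $body(e)\subseteq I$, the *owner* of $e$ is the position $i$ with
$$i\equiv\sum_l \mathrm{rank}_{b_l}(u_l)\pmod{n_C}.$$
Well-order the $K$-wide instances with body in $I$ by $t(e)$, again breaking ties by the enumeration.

Call a tuple $(C,i,u,r)$ a *slot*. It is *filled* by the $r$-th of these instances that belongs to $C$, has owner $i$, and has $u$ at position $i$, if there is one. An instance fills at most one slot. If $e$ fills the slot, its *source* is $\xi_e$. Otherwise its source is an auxiliary independent copy of a choice of $C$, reserved for that slot. Let $\zeta(C,i,u,r)$ be the value of the source.

*Independence.* Fix finitely many slots, a prescribed value for each, and an event $F\in\mathcal F_K$. Read the slots in the following order: first the filled ones, in the order of their instances, and then the others, in a fixed order. Let $Q_r$ be the indicator that $F$ occurs and that the first $r$ slots read have their prescribed values, divided by the product of the annotations of those values.

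Consider the event that $F$ occurs, the first $r$ slots read and their sources are given ones, and the first $r-1$ values are as prescribed. This event is unaffected by changing the $r$-th source. For an auxiliary source this is clear. For a source $\xi_e$, the event is determined by the $K$-local choices, the earlier sources and $(I_\alpha)_{\alpha\le t(e)}$, none of which changes with $\xi_e$.

The event is therefore independent of the $r$-th source. Summing over the countably many such events gives $\mathbb E Q_r=\mathbb E Q_{r-1}$, so $\mathbb EQ_r=P(F)$ for all $r$. When all the slots have been read, this is the required product formula.

*(a)* Replace the term at position $k$ of $e$ by the terms of ranks $1,\dots,r_N$ in $I(b_k)$. At least $N+|K|+n$ of the resulting instances have owner $i$. Discard those in which the new term lies in $K$ or occurs at another position. At least $N$ remain. They are $K$-wide, because the other positions of $e$ contain a term outside $K$.

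So the slots $(C,i,u,1),\dots,(C,i,u,N)$ are filled. If one of them has value $j$, with $j$ at position $i$, then $h_j(u)\in W(I)\subseteq I$.

*(b)* Almost surely, every sequence $\zeta(C,i,u,\cdot)$ contains every head of $C$. If $I(b_k)$ is infinite, (a) applies for all $N$. ∎

**Proof of Lemma 3.** Write $\|I\|=\min_{b\in G}|I(b)|$, and fix $L\supseteq K$.

For $S\subseteq U$ we define a monotone operator $Boost_S$. For a head $j$ at position $i$ of a choice clause, $Boost_S(I)$ contains $h_j(u)$ if $u\in S$, $b_i(u)\in I$, and

- (i) $M_L(b_l)\ne\emptyset$ for every position $l\ne i$;
- (ii) the number of positions $l\neq i$ with $b_l\in G$ is at least one if $u\notin L$, and at least two if $u\in L$.

Put $Z[S]=\mathrm{lfp}(\Phi\cup W_L\cup Boost_S)$. This set is $L$-definable with parameter $S$, is monotone in $S$, and contains $M_L$.

Let $(\tau_u)_{u\in U}$ be new independent variables, uniform on $(0,1)$. Put
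$$S_\delta=\{u:\tau_u>\delta\},\qquad Z_0=\bigcup_{\delta>0}Z[S_\delta],\qquad E_L=\{\|Z_0\|=\infty\}.$$
Changing finitely many $\tau_u$ leaves $S_\delta$ unchanged for small $\delta$, and so leaves $Z_0$ unchanged. By Kolmogorov's zero–one law, applied conditionally on $\mathcal F_L$, the event $E_L$ agrees a.s. with an event of $\mathcal F_L$. We identify the two.

*Step 1: $E_L$ can be approximated effectively.* Mark each term independently with probability $\eta$. Let $V(\delta,\eta)$ be the event that $Z[S_\delta](b)$ contains a marked term for every $b\in G$. Let $V(0,\eta)$ be the same event for $Z_0$. It is the increasing union of the $V(\delta,\eta)$ as $\delta\downarrow0$.

Given the choices and the $\tau_u$, the probability of $V(0,\eta)$ is 1 on $E_L$, and at most $\eta\|Z_0\|$ outside $E_L$. So, for every definable event $F$,
$$P(F\cap E_L)=\lim_{\eta\downarrow0}\ \lim_{\delta\downarrow0}\ P(F\cap V(\delta,\eta)).$$
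Membership in $S_\delta$ and the marks are additional independent labels. By Lemma 1, $P(F\cap V(\delta,\eta))$ is effectively semialgebraic in $(\delta,\eta)$, and so the double limit can be computed exactly.

We can therefore compute $P(F\mathbin\triangle E_L)$ for every definable $F$. Every measurable event can be approximated in probability by events $\omega_{\mathcal K}$. Hence, given $\varepsilon$, a search finds a definable $F$ with
$$P(F\mathbin\triangle E_L)\le\varepsilon/2.\tag{3}$$

*Step 2: on $E_L$ the growth is polynomial in $1/\delta$.* The function
$$\psi(\delta,\eta)=P(V(0,\eta))-P(V(\delta,\eta))$$
is effectively semialgebraic, and for each $\eta$ it decreases to 0 as $\delta\downarrow0$. So $\sup\{\delta\in(0,1):\psi(\delta,\eta)\le\eta\}$ is a positive semialgebraic function of $\eta$.

A semialgebraic function of one variable is bounded by a power of its argument near $+\infty$ (Bochnak et al. 1998, Proposition 2.6.1). Taking reciprocals, the supremum above exceeds a power of $\eta$ for small $\eta$. Thus there is an integer $m$ such that
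$$\psi(\eta^m,\eta)\le\eta\quad\text{for all }0<\eta<1/m.$$
For each $m$ this is a decidable sentence about the reals, so we can find $m$.

The marks are independent of $Z[S_\delta]$, so $P(V(\delta,\eta)\text{ and }\|Z[S_\delta]\|<r)\le r\eta$. Since $E_L\subseteq V(0,\eta)$ a.s., we obtain
$$P\big(E_L\text{ and }\|Z[S_\delta]\|<r\big)\le(r+1)\eta\qquad\text{for }0<\eta<1/m,\ \ 0<\delta\le\eta^m.\tag{4}$$

*Step 3: on $E_L$ the real evaluation is unlikely to stop late.* Apply Lemma 2 to $M$, regarded as the result of an $L$-exploration. Here $r_N=n(N+|L|+n)$.

Let $S^N$ be the set of terms $u$ such that, for all $C$ and $i$, every head of $C$ occurs among $\zeta(C,i,u,1),\dots,\zeta(C,i,u,N)$. Terms belong to $S^N$ independently of each other and of $\mathcal F_L$. Each does so with probability at least $1-c\rho^N$, where the rationals $c$ and $\rho\in(0,1)$ can be computed from the program.

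We claim that a.s.
$$\|M\|\ge r_N\quad\text{implies}\quad Z[S^N]\subseteq M.\tag{5}$$
It suffices to show that $M$ is closed under $Boost_{S^N}$. Let $h_j(u)\in Boost_{S^N}(M)$, with $j$ at position $i$. Build an instance with $u$ at position $i$, as follows. At the other positions with guards in $G$, put distinct terms from the sets $M(b_l)\setminus(L\cup\{u\})$. This is possible because $r_N\ge|L|+n$. At the remaining positions, put terms supplied by (i). The body of this instance lies in $M$, and by (ii) the instance is $L$-wide. Lemma 2(a) gives $h_j(u)\in M$, which proves (5).

Take $N_0$ so large that $N^{-3}<1/m$ and $c\rho^N\le N^{-3m}$ for all $N\ge N_0$. If $r_{N_0}\le\|M\|<\infty$, then $r_N\le\|M\|<r_{N+1}$ for some $N\ge N_0$. By (5), $\|Z[S^N]\|<r_{N+1}$ for this $N$.

Conditionally on $\mathcal F_L$, the set $S^N$ stochastically dominates $S_\delta$ for $\delta=N^{-3m}$. Since $E_L\in\mathcal F_L$, we may use (4) with $\eta=N^{-3}$ to get
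$$P\big(E_L\text{ and }r_{N_0}\le\|M\|<\infty\big)\le\sum_{N\ge N_0}(r_{N+1}+1)N^{-3}.$$
As $r_N$ is linear in $N$, the right side tends to 0 at a computable rate. Given $\varepsilon$, we can thus compute $r$ with
$$P\big(E_L\text{ and }r\le\|M\|<\infty\big)\le\varepsilon/2.\tag{6}$$

We now enumerate the pairs
$$\big(F\cap\{\|M_{L'}\|\ge r\},\ \varepsilon\big)$$
for all $L'\supseteq L\supseteq K$ and all rational $\varepsilon>0$. Here $F$ and $r$ are computed from $L$ and $\varepsilon$ so as to satisfy (3) and (6). Since $M_{L'}\subseteq M$, these two inequalities give part (a).

*Step 4: the certificates cover the event $G_\infty=G$.* Let $M_\infty=\bigcup_{L'}M_{L'}$. Let $D_L$ be the event that

- $G_\infty=G$;
- $M_\infty(b)\subseteq L$ for every guard $b\notin G$;
- $M_L(b)\cap L\ne\emptyset$ for every guard $b$ with $M_\infty(b)\ne\emptyset$.

As $L$ increases to $U$, the events $D_L$ increase to $\{G_\infty=G\}$. We show that $D_L\subseteq E_L$ a.s. Part (b) then follows from (3), by taking first $L$ large, then $\varepsilon$ small, and then $L'$ large.

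Fix $L'\supseteq L$ and condition on $\mathcal F_L$. Let $rep(b)$ be the first term of $M_L(b)\cap L$, or $0$ if this set is empty. For $u\notin L'$, let $\mathcal I_u$ be the set of instances that contain $u$ and are both $L'$-local and $L$-wide. For $e\in\mathcal I_u$, form $\bar e$ by putting $rep(b_l)$ at each position $l$ that holds a term of $L'\setminus L$. The instance $\bar e$ is $L$-local.

Call $u\notin L'$ *quiet* if $\xi_e=\xi_{\bar e}$ for all $e\in\mathcal I_u$. The sets $\mathcal I_u$ are disjoint, have bounded size, and consist of $L$-wide instances. So, given $\mathcal F_L$, the terms outside $L'$ are quiet independently, each with probability at least some $\delta_0>0$. Let $S$ consist of $L'$ and all terms that are not quiet.

We claim that $M_{L'}\subseteq Z[S]$ on $D_L$. It suffices to show that $I=M_{L'}\cap Z[S]$ is closed under $\Phi\cup W_{L'}$. It is closed under $\Phi\cup W_L$ by monotonicity. So let $e$ be $L'$-local and $L$-wide, with $body(e)\subseteq I$ and with chosen head $h_j(u)$ at position $i$. This head is in $M_{L'}$, and we must show that it is in $Z[S]$.

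- Suppose that $u\in S$. On $D_L$, condition (i) holds, and every term of $e$ outside $L$ is at a position with guard in $G$. There are at least two distinct such terms. At least one differs from $u$, and both do if $u\in L$. So (ii) holds, and $h_j(u)\in Boost_S(Z[S])\subseteq Z[S]$.
- Otherwise $u$ is quiet and $e\in\mathcal I_u$. Then $\bar e$ has the same chosen head as $e$. On $D_L$ its new body atoms lie in $M_L\subseteq Z[S]$. So $h_j(u)\in W_L(Z[S])\subseteq Z[S]$.

This proves the claim. Given $\mathcal F_L$, the set $S$ is stochastically dominated by $L'\cup S_{\delta_0}$. Moreover $Z[L'\cup S_{\delta_0}]\subseteq Z_0$, because $L'$ is finite. Hence, for every $r$,
$$P\big(D_L\text{ and }\|M_{L'}\|\ge r\ \big|\ \mathcal F_L\big)\le P\big(\|Z_0\|\ge r\ \big|\ \mathcal F_L\big).$$
Let $L'$ increase to $U$, and then let $r\to\infty$. This gives $P(D_L\mid\mathcal F_L)\le\mathbf 1_{E_L}$, so $P(D_L\setminus E_L)=0$. ∎

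## Appendix C Proof of the Computability Theorems (Sections 3.1 and 6)

**Proof of Theorem 3.** Let $\Phi$ be $K$-definable. For $B\subseteq\mathcal G$ and $L\supseteq K$, put
$$\Phi^B=\Phi\cup Sat_{K,B},\qquad M^B=\mathrm{lfp}(\Phi^B\cup W),\qquad M^B_L=\mathrm{lfp}(\Phi^B\cup W_L).$$
We show by downward induction on $B$ that $M^B$ is approximable. The theorem is the case $B=\emptyset$.

Let $F_L$ be the definable event that $M^B_L(b)\subseteq L$ for all guards $b\notin B$. On $F_L$ we have $M^B=M^B_L$. To see this, take an $L$-wide instance with body in $M^B_L$. It has terms outside $L$ at two positions, whose guards must be in $B$. One of these positions is not that of the chosen head. The instance is also $K$-wide, so $Sat_{K,B}$ derives that head. Thus $M^B_L$ is closed under $W$.

If $B=\mathcal G$, then $F_L$ always holds, which gives the base case.

Now let $B\neq\mathcal G$, and let $\varepsilon$ be given. For each $G\not\subseteq B$, enumerate the pairs of Lemma 3 for the operator $\Phi^B$. Search for a set $L$ and one pair $(E_G,\varepsilon_G)$ for each such $G$, satisfying
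$$\sum_G\varepsilon_G+1-P\Big(F_L\cup\bigcup_GE_G\Big)<\varepsilon/2.$$
The condition is decidable by Lemma 1. The search succeeds: on $\{G_\infty\subseteq B\}$ the event $F_L$ holds for all large $L$, and Lemma 3(b) covers every other value of $G_\infty$.

On $E_G$, apart from probability $\varepsilon_G$, all guards of $G$ are infinite in $M^B$. By Lemma 2(b), $M^B$ is then a.s. closed under $Sat_{K,G}$, and so $M^B=M^{B\cup G}$.

By the induction hypothesis, we can compute definable approximations of the sets $M^{B\cup G}$ with total error at most $\varepsilon/2$. Define $M'$ by cases. On $F_L$, let it be $M^B_L$. Otherwise, let it be the approximation of $M^{B\cup G}$ for the first $G$ such that $E_G$ holds, or $\emptyset$ if there is none. Then $P(M'\ne M^B)\le\varepsilon$. ∎

**Proof of Lemma 4.** For $K\subseteq L$ we have, pointwise,
$$W\ \subseteq\ W_L\cup Sat_{L,\mathcal G}\ \subseteq\ W_K\cup Sat_{K,\mathcal G}.$$
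Hence $\Gamma\subseteq\Gamma_L\subseteq\Gamma_K$, and $Tr_K$ increases with $K$. The set $Tr$ is closed under $R_{\Gamma(Tr)}\cup W$, and so under $\Phi_K\cup W$. Therefore
$$Tr_K\subseteq Tr\subseteq\Gamma(Tr)\subseteq\Gamma(Tr_K).\tag{7}$$

Suppose that $\Gamma(Tr_K)=\Gamma_K(Tr_K)$. Then $Tr_K$ is closed under $R_{\Gamma(Tr_K)}\cup W$, so $\Gamma^2(Tr_K)\subseteq Tr_K$. It follows that $Tr\subseteq Tr_K$, which proves the first statement.

For the second, put $O_K=\Gamma(Tr_K)$. This set is a.s. the result of a $K$-exploration. First iterate $\Phi_K\cup W$ up to a countable stage $\lambda$ at which $I_\lambda=Tr_K$ a.s. Then continue from $I_\lambda$ for $\omega$ more steps with $R_{I_\lambda}\cup W$. By (7), and because clause bodies are finite, this reaches $O_K$. In neither phase is the choice of a $K$-wide instance consulted before its body has been derived. So Lemma 2(b) holds a.s. for $O_K$, simultaneously for the countably many $K$.

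The sets $O_K$ decrease as $K$ grows. Hence, in each world and for each guard $b$, either $O_K(b)$ is infinite for all $K$, or $O_K(b)\subseteq K$ for all large $K$. Take $K$ large enough for all guards.

A $K$-wide instance with body in $O_K$ then has two positions whose guards are infinite in $O_K$. By Lemma 2(b), all its heads are in $O_K$. So $O_K$ is closed under $Sat_{K,\mathcal G}$, and $\Gamma_K(Tr_K)\subseteq O_K$. The opposite inclusion always holds. ∎

**Proof of Theorem 1.** The set $Tr_K$ is approximable by Theorem 3. So is $\Gamma_K(Tr_K)$, because $\Gamma_K$ is definable. To approximate $\Gamma(Tr_K)$, take a definable approximation $J$ of $Tr_K$ and apply Theorem 3 to the monotone definable operator $R_J$.

We can therefore compute $P(\Gamma(Tr_K)=\Gamma_K(Tr_K))$ to any precision. By Lemma 4 this probability tends to 1 as $K$ increases to $U$. For any $\gamma>0$, a search thus finds $K$ for which it exceeds $1-\gamma$. On this event, $Tr=Tr_K$ and $\Gamma(Tr)=\Gamma(Tr_K)$. Hence $Tr$ and $\Gamma(Tr)$ are measurable and approximable.

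Substitute their approximations into a given MSO property of the well-founded model, such as $A\in Tr$. This yields a definable event $F$ that differs from the property with probability at most $\varepsilon/2$. Finally, search for $\mathcal K$ with $P(F\mathbin\triangle\omega_{\mathcal K})\le\varepsilon/2$. Such a set exists because $F$ is measurable, and the condition is decidable by Lemma 1. ∎

## Appendix D Proof of the Classification Theorem (Section 3.2)

**Part 1.** If $a$, $f$ or $v$ is zero, the grounding is finite.

**Part 2.** Example 1 gives an irrational value. For the algorithm, we interpret the ground program in a tree and apply Lemma 1.

A *context* is a term in which exactly one variable occurs, possibly several times. We write $D[t]$ for the result of substituting $t$ for that variable, and use the same notation for atoms. A context is *trivial* if it is a variable. It is *irreducible* if it is nontrivial and is not a composition of two nontrivial contexts. Every nontrivial context is a composition of irreducible ones.

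Let $A$ and $A'$ be two contexts, or two non-ground atoms of the program, and unify $A[x]$ with $A'[y]$. An idempotent most general unifier either binds both variables to ground terms, or binds one of them to a context in the other. So the equation $A[t]=A'[t']$ has no solution, or has one *isolated* solution, or is equivalent to $t=D[t']$ or $t'=D[t]$ for a context $D$. For distinct irreducible contexts the last case is impossible, since it would factor one of them through the other.

Choose a finite set $\mathcal D$ of irreducible contexts that generates all contexts $D$ arising from pairs of program atoms. If no function symbol has arity above one, include all unary symbols in $\mathcal D$. Let $F$ be a finite subterm-closed set that contains

- the constants;
- both components of every isolated solution, for pairs of program atoms and for pairs in $\mathcal D$;
- every $t$ for which some non-ground program atom $A$ makes $A[t]$ a ground atom of the program or the query.

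The maps $t\mapsto D[t]$, for $D\in\mathcal D$, send $U\setminus F$ into itself. On this set they are injective, have disjoint ranges and increase height. So $U\setminus F$ is a disjoint union of complete $|\mathcal D|$-ary trees. Finitely many roots have the form $D[t]$ with $t\in F$, and we can list them. The other roots are the terms outside $F$ that are instances of no context in $\mathcal D$.

If all function symbols have arity at most one, there are no other roots. Otherwise there are infinitely many. To see this, let $h$ bound the heights in $\mathcal D$, and let $g$ have arity at least two. In an instance of a context in $\mathcal D$, any two arguments of height above $h$ differ in height by at most $h$. So $g(s,t,\dots,t)$ is not such an instance when $ht(s)>h$ and $ht(t)>ht(s)+h$.

In both cases $U$, with the maps from $\mathcal D$ and the elements of $F$, is effectively isomorphic to a structure definable in the binary tree. Label each $t$ with the choices of the instances that substitute $t$ for the clause variable. These labels are independent and identically distributed, and ground clauses contribute finitely many further choices.

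Code a set $I$ of atoms by the sets $\{t:A[t]\in I\}$, for the non-ground program atoms $A$, together with finitely many bits for the ground ones. The relations $A[t]=A'[t']$ are definable, and hence so are $\Gamma$ and $Tr$. Lemma 1 now gives the probability as an algebraic number.

**Part 3.** Computability is Theorem 1.

For transcendence, consider Example 2, which has two variables per clause. Nesterenko (1996) proved that the Eisenstein series $E_2(q)$, $E_4(q)$ and $E_6(q)$ have algebraically independent values at every algebraic $q$ with $0<|q|<1$. Since
$$E_4(q)^3-E_6(q)^2=1728\,q\prod_{k\ge1}(1-q^k)^{24},$$
the product $\prod_k(1-2^{-k})$ is transcendental, and so is $P(stop)$.

For the zero test, we use the undecidability of Diophantine equations over $\mathbb N$ (Matiyasevich 1993). With extra unknowns, any equation becomes a system of quadratic ones, and their squares can be summed. So it is undecidable whether a nonnegative integer polynomial $D(k_1,\dots,k_m)$ of degree at most 4 has a zero in $\mathbb N^m$.

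Write $1-D=A-B$, where $A$ and $B$ have nonnegative integer coefficients and positive constant terms. Then $D(k)=0$ iff $A(k)>B(k)$.

The program has unary function symbols $l$ and $r$. For each $i\le m$ it contains
$$n_i(0):1/2.\qquad n_i(l(X)):1/2\leftarrow n_i(X).$$
Let $k_i$ be the number of terms satisfying $n_i$. The vector $k$ is a.s. finite and takes each value in $\mathbb N^m$ with positive probability.

For each monomial $k_{i_1}\cdots k_{i_s}$ of $A$, repeated according to its coefficient, add
$$a(X):1/2\leftarrow n_{i_1}(Y_1),\dots,n_{i_s}(Y_s).$$
Do the same for $B$, with head $b(X)$. These clauses have at most five variables. Given $k$, all atoms $a(u)$ and $b(u)$ are independent, and they are false with probabilities $2^{-A(k)}$ and $2^{-B(k)}$ respectively. Finally add
$$\begin{aligned}
&live(0). && fin(X)\leftarrow\neg live(X).\\
&live(l(X))\leftarrow live(X),\,a(X). && fin(X)\leftarrow fin(l(X)),\,fin(r(X)).\\
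&live(r(X))\leftarrow live(X),\,\neg b(X).\quad && q\leftarrow\neg fin(0).
\end{aligned}$$
The program is stratified, and $q$ is true iff infinitely many terms are live.

Given $k$, the live terms form a Galton–Watson tree with mean offspring $1-2^{-A(k)}+2^{-B(k)}$ and a positive probability of no offspring. Such a tree is infinite with positive probability iff the mean exceeds 1 (Athreya and Ney 1972), that is, iff $A(k)>B(k)$. So $P(q)>0$ iff $D$ has a zero.

**Part 4.** Every remaining class contains $\mathcal L(2,1,2)$ or $\mathcal L(1,2,2)$. Take a two-counter machine for which the set $H$ of numbers $k$ such that it halts from $(k,0)$ is not recursive (Minsky 1967).

Use a binary predicate $c_i$ for each state. An increment of the first counter becomes $c_j(s(X),Y)\leftarrow c_i(X,Y)$. A test with decrement becomes the two rules $c_j(0,Y)\leftarrow c_i(0,Y)$ and $c_l(X,Y)\leftarrow c_i(s(X),Y)$. The second counter is treated symmetrically. With $c_0$ the initial state and $c_h$ the halting state, add
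$$\begin{aligned}
&try(0). && pick(X):1/2\vee try(s(X)):1/2\leftarrow try(X).\\
&c_0(X,0)\leftarrow pick(X).\quad && halt\leftarrow c_h(X,Y).
\end{aligned}$$
Then $P(halt)=\sum_{k\in H}2^{-k-1}$. The binary expansion of this number is not recursive, so the number is not computable. The program lies in $\mathcal L(2,1,2)$. Replacing each $c_i(t,t')$ by $c_i(pair(t,t'))$ gives a program in $\mathcal L(1,2,2)$ with the same probability. ∎
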